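\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Et}{E_{\mathrm{total}}}
\newcommand{\Mt}{M_{\mathrm{total}}}

\title{Locating the optimum of the combination loss program\\ to within $0.001$ with a dual certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combination loss analysis bounds the matrix multiplication exponent $\omega$ through a non-convex program, which depends on a Coppersmith--Winograd parameter $q$ and a recursion level $\ell^*$. \citet{dupont} proved $\omega<2.371177$ by finding a feasible solution with $q=5$ and $\ell^*=4$. We show that, for every $q$ and every $\ell^*$, all feasible solutions have value greater than $2.3703$. Their solution is therefore within $0.0009$ of the best that this program can give. The previously published barrier for $q=5$ was $2.3078$. Our bound remains valid if the maximum-entropy penalties are deleted and every minimum is replaced by an average. The proof introduces a dual certificate for the program, which for $q=5$ is specified by five numbers and covers all levels at once.
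\end{abstract}

\section{Introduction}

The exponent $\omega$ is the least number such that $n\times n$ matrices can be multiplied with $n^{\omega+o(1)}$ arithmetic operations. For more than three decades, its best upper bounds came from applying the laser method \citep{strassen} to powers of the tensor $CW_q$ of \citet{cw}. The latest stage of this development is \emph{combination loss analysis} \citep{dwz,vxxz,advxxz}, which converts any feasible solution of a large optimization problem into a bound on $\omega$.

\citet{dupont} made this problem tractable at recursion level $\ell^*=4$, where it has about seven million parameters, and reached $2.371177$. Further optimization gave $2.37115924$ \citep{zadeh}, and a variant that balances different levels against each other gave $2.371055$ \citep{staggered}. A different argument has since proved $\omega\le 9/4$ \citep{ninefourths,abz}. These results do not say how far the program itself can go. It is non-convex, the searches are local, and its size is doubly exponential in $\ell^*$.

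The closest earlier answer is due to \citet{afl}. They proved a barrier of $2.3725$ for the classical recursive laser method, and a barrier of $2.3078$ for the more general laser method with merging on $CW_5$. Their general barrier is lower for smaller $q$. Combination loss analysis escapes the first barrier, and the second is the limit quoted for it by \citet{dwz} and \citet{advxxz}. Barriers for arbitrary degenerations \citep{alman,cvz} are numerically weaker still.

We prove that the program cannot reach $2.3703$, for any $q\ge1$ and any $\ell^*\ge2$ (Theorem~\ref{thm:main}). For $q=5$, this shortens the interval known to contain the infimum over all levels from about $0.063$ to less than $0.0009$; see Table~\ref{tab:bounds}. We obtain the bound for a relaxed program that has no penalties and has averages in place of minima. It therefore also limits what can be gained by reducing the penalties, in the spirit of \citet{av}, or by adding the contributions of several levels before taking a minimum, as in \citet{staggered}. It is a bound on these programs, and not on every possible use of $CW_q$.

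\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Attained & \citet{advxxz} & $2.371339$\\
 & \citet{dupont} & $2.371177$\\
 & \citet{zadeh} & $2.371160$\\
 & \citet{staggered}, balancing across levels & $2.371055$\\
\midrule
Barriers & This note, all $q$ and all $\ell^*$ & $\mathbf{2.3703}$\\
 & \citet{afl}, $q=5$, a wider class of methods & $2.3078$\\
\bottomrule
\end{tabular}
\caption{Bounds attained by combination loss analysis, and barriers for it.}
\label{tab:bounds}
\end{table}

The proof has two steps. The first is a weak duality theorem (Theorem~\ref{thm:dual}). Like \citet{afl}, we compare matrix sizes with numbers of variables by means of entropy, and we bound entropies by Gibbs' inequality in the usual way. The new ingredient concerns an asymmetry of the program. Each zero-shape leaf uses many variables in two dimensions, but the program recovers its combination loss in only one of them. In the other dimension, its distribution is averaged with those of other nodes, which contributes a convex term to a maximization problem. We control these averages by projecting them onto suitable convex sets. What remains is a condition that compares an ordinary convolution with a convolution of $1/(\Omega-1)$-th powers, where $\Omega$ is the target exponent. The second step is to satisfy this condition explicitly. The asymmetry is essential: if the loss were recovered in full in every dimension, the relaxed program would already reach $2.3695$ at $\ell^*=3$ (Proposition~\ref{prop:full}).

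Section~\ref{sec:problem} recalls the program and states the result. Section~\ref{sec:dual} proves the duality theorem, Section~\ref{sec:verify} constructs the certificates, and Section~\ref{sec:full} gives the example with full recovery.

\section{Optimization problem}\label{sec:problem}

We restate the program of \citet{advxxz} in the form given by \citet[Section~2]{dupont}. Logarithms are natural, which only rescales the constraint, and $H$ denotes entropy. Fix integers $q\ge1$ and $\ell^*\ge2$.

\subsection{Tree structure and parameters}

A level-$\ell$ \emph{shape} is a triple $s=(s_X,s_Y,s_Z)$ of non-negative integers with sum $2^\ell$. It is \emph{positive} if no coordinate vanishes, and a \emph{zero shape} otherwise.

The root $G$ has a child $G[u,r]$ for each level-$\ell^*$ shape $u$ and each of six \emph{regions} $r$. A node $T$ with level $\ell\ge3$ and positive shape $s$ has a child $T[u,r]$ for each region $r$ and each level-$(\ell-1)$ shape $u\le s$. We call these nodes and the root \emph{splitting nodes}. All other nodes are leaves. The parameters of a splitting node are a distribution $A_T$ on the regions and, for each region $r$, a distribution $\alpha_T^{(r)}$ on the shapes of its children.

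Let $\C_{\ell,k}$ be the set of words $L\in\{0,1,2\}^{2^{\ell-1}}$ with sum $k$. Write $\#_1(L)$ for the number of ones in $L$, and $L^\vee$ for the word obtained by exchanging $0$ and $2$. A non-root node $T$ with level $\ell$ and shape $s$ has a \emph{complete split distribution} $\beta_{T,W}$ on $\C_{\ell,s_W}$ for each dimension $W\in\{X,Y,Z\}$. At the leaves these are parameters, with the following restrictions.
\begin{itemize}
\item \textbf{Zero-shape leaf.} If $s_{W_0}=0$ and $W,W'$ are the other two dimensions, then $\beta_{T,W'}(L^\vee)=\beta_{T,W}(L)$.
\item \textbf{Positive leaf.} The shape is a permutation of $(1,1,2)$. The two dimensions of value $1$ carry the uniform distribution on $\{01,10\}$. The third gives the words $02,11,20$ probabilities $\mu_T,1-2\mu_T,\mu_T$, where $0\le\mu_T\le1/2$.
\end{itemize}

\subsection{Derived quantities}\label{sec:derived}

Fix a splitting node $T$ and a region $r$. The region specifies an order of the dimensions, and we rename them so that this order is $X,Y,Z$. Abbreviate $\alpha=\alpha_T^{(r)}$ and $\beta_{u,W}=\beta_{T[u,r],W}$. Define
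\begin{align*}
w(u)&=\alpha(u), & \beta_W&=\sum_u\alpha(u)\,\beta_{u,W} &&\text{if $T$ is the root},\\
w(u)&=\alpha(u)+\alpha(s-u), & \beta_W&=\sum_u\alpha(u)\,\beta_{u,W}\times\beta_{s-u,W} &&\text{if $T$ has shape $s$}.
\end{align*}
Here a pair of words is identified with its concatenation. In the second case, $\beta_{T,W}$ is the $A_T$-average of the distributions $\beta_W$ of the six regions, taken with the original names of the dimensions.

\paragraph{Isolated shapes and pools.}
A shape $u$ is \emph{isolated in $Y$} if $u_Z=0$, and \emph{isolated in $Z$} if $u_Xu_Y=0$. No shape is isolated in $X$. For $W\in\{Y,Z\}$, partition the shapes of the children as follows. Each shape isolated in $W$ is a part by itself, and the remaining shapes with $u_W=a$ form the \emph{pool} of value $a$. Let $\mathcal Q_W$ be the set of parts $Q$ with $w(Q)=\sum_{u\in Q}w(u)>0$, and let $\bar\beta_Q=\sum_{u\in Q}w(u)\beta_{u,W}/w(Q)$.

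\paragraph{Retained exponents.}
With $\alpha_X$ denoting the distribution of $u_X$ under $\alpha$, set
\begin{equation}\label{eq:e}
e_X=H(\alpha_X),\qquad
e_W=H(\beta_W)-\sum_{Q\in\mathcal Q_W}w(Q)H(\bar\beta_Q)\quad(W=Y,Z).
\end{equation}
The sums are the quantities $\eta$ of \citet{dupont}. Their program also subtracts a non-negative maximum-entropy penalty from $e_X$. We write $e^{(r)}_{T,W}$ when the node and region matter.

\subsection{Final assembly}

For $\Omega\ge0$, define the \emph{score} of a node recursively by
\begin{equation}\label{eq:score}
S(T)=\begin{cases}
\Omega\bigl(H(\beta_{T,W})+\E_{L\sim\beta_{T,W}}[\#_1(L)]\log q\bigr) & \text{zero-shape leaf},\\[3pt]
\sum_W H(\beta_{T,W})+\Omega(2-2\mu_T)\log q & \text{positive leaf},\\[3pt]
\sum_r A_T(r)\Bigl(\sum_W e^{(r)}_{T,W}+\sum_u w^{(r)}_T(u)\,S(T[u,r])\Bigr) & \text{splitting node}.
\end{cases}
\end{equation}
In the first line $W$ is any dimension with $s_W>0$; the choice does not affect the value.

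The program minimizes $\Omega$ subject to
\begin{equation}\label{eq:program}
\Et+\Omega\,\Mt\ \ge\ 2^{\ell^*-1}\log(q+2).
\end{equation}
Here $\Mt\ge0$ is a minimum of three entries, one for each dimension, and $\Et$ is a sum of such minima. Each entry is a sum of local contributions, weighted by the products of the factors $A_T(r)w_T^{(r)}(u)$ along paths from the root. If we add all entries of all these minima, multiplying those of $\Mt$ by $\Omega$, we get exactly $S(G)$ minus the weighted penalties. A minimum is at most an average, so
\begin{equation}\label{eq:relax}
\Et+\Omega\,\Mt\le S(G)/3.
\end{equation}
The \emph{relaxed program} has $S(G)/3$ on the left of \eqref{eq:program}.

\begin{theorem}\label{thm:main}
Let $\Omega=2.3703$. For all $q\ge1$, all $\ell^*\ge2$ and all choices of parameters,
\[
S(G)/3<2^{\ell^*-1}\log(q+2).
\]
Consequently, every feasible solution of \eqref{eq:program}, or of the relaxed program, has $\Omega>2.3703$.
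\end{theorem}

The consequence follows from \eqref{eq:relax}, because both of its sides are non-decreasing in $\Omega$.

\section{Bounding the optimization problem by a certificate}\label{sec:dual}

Fix $\Omega>2$, and put $\eps=\Omega-2$ and $\kappa=\Omega-1=1+\eps$. When discussing level $\ell$ we write $n=2^\ell$, and sums over $a+b=k$ range over $0\le a,b\le n$.

\subsection{Certificates}

Take positive numbers $f_1(0),f_1(1),f_1(2)$ and, for each $\ell\ge1$, a positive array $c_\ell$ indexed by $\{0,\dots,n\}^2$. Define
\begin{equation}\label{eq:f}
f_{\ell+1}(k)=\sum_{a+b=k}c_\ell(a,b)f_\ell(a)f_\ell(b),
\qquad
\Lambda_\ell=\sum_{k=0}^{n}f_\ell(k),
\end{equation}
and
\begin{equation}\label{eq:K}
K_\ell(k)=\frac1{f_{\ell+1}(k)}\left(\sum_{a+b=k}\left(\frac{f_\ell(a)f_\ell(b)}{c_\ell(n-a,n-b)}\right)^{1/\kappa}\right)^{\kappa}.
\end{equation}
These data form a \emph{certificate} for $(q,\Omega)$ if, for every $\ell\ge1$,
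\begin{itemize}
\item[(C1)] $f_1(0)f_1(1)^2\ge q^\Omega$ and $f_1(0)^2f_1(2)\ge1$;
\item[(C2)] $c_\ell(a,b)\ge1$ whenever $1\le a+b\le2n-2$;
\item[(C3)] $K_\ell(k)\le c_\ell(0,0)$ for $0\le k\le2n$.
\end{itemize}

\begin{theorem}\label{thm:dual}
Let $\Omega>2$. Given a certificate for $(q,\Omega)$, we have $S(G)\le3\log\Lambda_{\ell^*}$ for every $\ell^*\ge2$ and every choice of parameters.
\end{theorem}

We fix a certificate for the rest of this section.

\subsection{Reference weights}

We first distribute the number $f_\ell(k)$ over the words of $\C_{\ell,k}$. We need a convex set $\Gamma_{\ell,k}$ of ways to do so, in order to choose the weights after seeing the parameters.

The set $\C_{\ell+1,k}$ is the disjoint union of the \emph{pieces} $\C_{\ell,a}\times\C_{\ell,b}$ with $a+b=k$. Given the sets $\Gamma_{\ell,a}$ and a positive array $d$, a \emph{$d$-product} is a function on $\C_{\ell+1,k}$ whose restriction to each piece has the form $d(a,b)\,\gamma'_a\times\gamma''_b$, with $\gamma'_a\in\Gamma_{\ell,a}$ and $\gamma''_b\in\Gamma_{\ell,b}$.

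\begin{lemma}\label{lem:ref}
There are non-empty compact convex sets $\Gamma_{\ell,k}$ of positive functions on $\C_{\ell,k}$ with the following properties.
\begin{itemize}
\item[(a)] The values of each $\gamma\in\Gamma_{\ell,k}$ sum to $f_\ell(k)$.
\item[(b)] $\Gamma_{\ell+1,k}$ contains every $c_\ell$-product on $\C_{\ell+1,k}$.
\item[(c)] Each $\gamma\in\Gamma_{\ell,k}$ has a \emph{partner} $\gamma^*\in\Gamma_{\ell,n-k}$ such that
\[
\Phi(\gamma,\gamma^*):=\sum_{L\in\C_{\ell,k}}\left(\frac{q^{\Omega\#_1(L)}}{f_\ell(0)\,\gamma(L)\,\gamma^*(L^\vee)}\right)^{1/\eps}\le1.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Each $\C_{1,k}$ has one word. Take $\Gamma_{1,k}=\{f_1(k)\}$, so that (c) is condition (C1).

Suppose level $\ell$ has been constructed, and write $f=f_\ell$ and $c=c_\ell$. For $a+b=k$, put
\[
v(a,b)=\frac{f(a)f(b)}{c(n-a,n-b)},\qquad
\theta(a,b)=\frac{v(a,b)^{1/\kappa}}{N_k},\qquad
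c^*(a,b)=\frac{f_{\ell+1}(k)\,\theta(a,b)}{f(a)f(b)},
\]
where $N_k$ is chosen so that $\sum_{a+b=k}\theta(a,b)=1$. Condition (C3) says that $c(0,0)f_{\ell+1}(k)\ge N_k^\kappa$. Since $v(a,b)=N_k^\kappa\,\theta(a,b)^\kappa$, it follows that
\begin{equation}\label{eq:pair}
c(0,0)\,c^*(a,b)\,c(n-a,n-b)=\frac{c(0,0)f_{\ell+1}(k)\,\theta(a,b)}{v(a,b)}\ge\theta(a,b)^{-\eps}.
\end{equation}
Let $\Gamma_{\ell+1,k}$ be the convex hull of all $c$-products and all $c^*$-products. It is compact. Both kinds of product have total $f_{\ell+1}(k)$, so (a) and (b) hold.

For (c), first let $\gamma$ be a $d$-product, where $(d,d')$ is either $(c^*,c)$ or $(c,c^*)$. Let $\gamma^*$ be the $d'$-product whose two factors on the piece $(n-a,n-b)$ are partners of the factors $\gamma'_a,\gamma''_b$ of $\gamma$. We have $f_{\ell+1}(0)=c(0,0)f(0)^2$, and the sum over a piece factorizes. By induction, the piece $(a,b)$ therefore contributes at most
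\[
\bigl(c(0,0)\,d(a,b)\,d'(n-a,n-b)\bigr)^{-1/\eps}
\]
to $\Phi(\gamma,\gamma^*)$. By \eqref{eq:pair}, this is at most $\theta(a,b)$ if $d=c^*$, and at most $\theta(n-a,n-b)$ if $d=c$. In both cases these bounds sum to $1$.

Finally, $(x,y)\mapsto(xy)^{-1/\eps}$ is convex on the positive quadrant, so $\Phi$ is jointly convex. A convex combination of products thus has the same combination of their partners as a partner.
\end{proof}

For a distribution $\beta$ and a positive function $\gamma$, not necessarily normalized, let $\KL(\beta\|\gamma)=\sum_L\beta(L)\log(\beta(L)/\gamma(L))$. Then
\begin{equation}\label{eq:cross}
H(\beta)+\KL(\beta\|\gamma)=-\E_\beta\log\gamma,
\qquad
\KL(\beta\|\gamma)\ge-\log\sum_L\gamma(L),
\end{equation}
the second statement being Gibbs' inequality. For a distribution $\beta$ on $\C_{\ell,k}$, define
\[
\psi(\beta)=\min_{\gamma\in\Gamma_{\ell,k}}\KL(\beta\|\gamma),
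\qquad
\varphi(\beta)=\max_{\gamma\in\Gamma_{\ell,k}}\KL(\beta\|\gamma).
\]
The function $\psi$ is convex, because $\KL$ is jointly convex and $\Gamma_{\ell,k}$ is convex. For $k\in\{0,n\}$ there is only one word, and $\psi=\varphi=-\log f_\ell(k)$.

\subsection{Leaves}

We will charge a node $\psi$ in the dimensions where it is not isolated, and the larger amount $\varphi$ in those where it is. The next lemma shows that a zero-shape leaf can pay the larger amount once.

\begin{lemma}\label{lem:leaf}
A positive leaf $T$ satisfies $S(T)+\sum_W\psi(\beta_{T,W})\le0$. If $T$ is a zero-shape leaf with $s_{W_0}=0$, and $W,W'$ are the other dimensions in either order, then
\[
S(T)+\psi(\beta_{T,W_0})+\varphi(\beta_{T,W})+\psi(\beta_{T,W'})\le0.
\]
\end{lemma}

\begin{proof}
For a positive leaf, Lemma~\ref{lem:ref}(b), (C2) and \eqref{eq:cross} give
\[
H(\beta_{T,W})+\psi(\beta_{T,W})\le-\E_{L\sim\beta_{T,W}}\log\bigl(f_1(L_1)f_1(L_2)\bigr).
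\]
The sum of the right-hand sides over $W$ equals
\[
-(2-2\mu_T)\log\bigl(f_1(0)f_1(1)^2\bigr)-2\mu_T\log\bigl(f_1(0)^2f_1(2)\bigr).
\]
By (C1), this is at most $-\Omega(2-2\mu_T)\log q$.

For a zero-shape leaf of level $\ell$, write $\beta=\beta_{T,W}$. Let $\gamma$ attain $\varphi(\beta)$, and let $\gamma^*$ be its partner. Use $\psi(\beta_{T,W_0})=-\log f_\ell(0)$ and $\psi(\beta_{T,W'})\le\KL(\beta_{T,W'}\|\gamma^*)$. The expression in the lemma is then at most
\[
(\Omega-2)H(\beta)+\E_{L\sim\beta}\log\frac{q^{\Omega\#_1(L)}}{f_\ell(0)\gamma(L)\gamma^*(L^\vee)}.
\]
By Gibbs' inequality, this is at most $\eps\log\Phi(\gamma,\gamma^*)\le0$.
\end{proof}

\subsection{Splitting nodes}

Fix a splitting node $T$ and a region, with the notation of Section~\ref{sec:derived}. The \emph{charge} of the child of shape $u$ in dimension $W$ is
\[
\chi_W(u)=\begin{cases}\varphi(\beta_{u,W})&\text{if $u$ is isolated in $W$},\\ \psi(\beta_{u,W})&\text{otherwise.}\end{cases}
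\]

\begin{lemma}\label{lem:split}
For each $W\in\{X,Y,Z\}$,
\[
\sum_u w(u)\chi_W(u)\ \ge\ \begin{cases}e_W+\psi(\beta_W)&\text{if $T\ne G$},\\ e_W-\log\Lambda_{\ell^*}&\text{if $T=G$}.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the level of the children. If $T\ne G$, its shape $s$ is positive, so $1\le s_W\le2n-2$. Condition (C2) then gives $c_\ell(a,b)\ge1$ whenever $a+b=s_W$.

\emph{The dimensions $Y$ and $Z$.}
For each $a$, choose $\gamma_a\in\Gamma_{\ell,a}$ attaining $\psi(\bar\beta_Q)$, where $Q$ is the pool of value $a$. If that pool has weight zero, choose $\gamma_a$ arbitrarily. Every part $Q\in\mathcal Q_W$ of value $a$ satisfies
\[
w(Q)\,\KL(\bar\beta_Q\|\gamma_a)\le\sum_{u\in Q}w(u)\chi_W(u).
\]
For a pool this follows from the convexity of $\psi$, and for an isolated shape it follows from the definition of $\varphi$. Summing over the parts and using \eqref{eq:cross}, we obtain
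\begin{equation}\label{eq:J}
J:=-\sum_u w(u)\,\E_{\beta_{u,W}}\log\gamma_{u_W}
\ \le\ \sum_{Q\in\mathcal Q_W}w(Q)H(\bar\beta_Q)+\sum_u w(u)\chi_W(u).
\end{equation}
If $T\ne G$, let $\gamma$ equal $c_\ell(a,b)\,\gamma_a\times\gamma_b$ on each piece of $\C_{\ell+1,s_W}$. This is a $c_\ell$-product, and hence
\[
H(\beta_W)+\psi(\beta_W)\le-\E_{\beta_W}\log\gamma\le J.
\]
If $T=G$, let $\gamma$ equal $\gamma_a$ on each $\C_{\ell^*,a}$. Its total is $\Lambda_{\ell^*}$, so
\[
H(\beta_W)-\log\Lambda_{\ell^*}\le-\E_{\beta_W}\log\gamma=J.
\]
In both cases, \eqref{eq:e} and \eqref{eq:J} give the claim.

\emph{The dimension $X$.}
At the root, two applications of Gibbs' inequality give
\[
H(\alpha_X)-\log\Lambda_{\ell^*}\le-\sum_u\alpha(u)\log f_{\ell^*}(u_X)\le\sum_u\alpha(u)\psi(\beta_{u,X}).
\]
Now let $T\ne G$, and let $\gamma_u$ attain $\psi(\beta_{u,X})$. Write $\alpha(u\mid a)$ for $\alpha$ conditioned on $u_X=a$. On each piece $(a,b)$ with $\alpha_X(a)>0$, set
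\[
\gamma=c_\ell(a,b)\sum_u\alpha(u\mid a)\,\gamma_u\times\gamma_{s-u}.
\]
On the other pieces, use the values of any fixed $c_\ell$-product. Then $\gamma$ is the expectation of a random $c_\ell$-product, obtained by drawing one $u$ for each $a$, so $\gamma\in\Gamma_{\ell+1,s_X}$. On the piece $(a,b)$, the distribution $\beta_X$ equals $\alpha_X(a)\sum_u\alpha(u\mid a)\,\beta_{u,X}\times\beta_{s-u,X}$. Applying joint convexity of $\KL$ within each piece, we get
\begin{align*}
\psi(\beta_X)\le\KL(\beta_X\|\gamma)
&\le\sum_a\alpha_X(a)\log\frac{\alpha_X(a)}{c_\ell(a,s_X-a)}
+\sum_u\alpha(u)\bigl(\psi(\beta_{u,X})+\psi(\beta_{s-u,X})\bigr)\\
&\le-H(\alpha_X)+\sum_u w(u)\chi_X(u).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}

We claim that every child of every splitting node satisfies
\begin{equation}\label{eq:inv}
S(T[u,r])+\sum_W\chi_W(u)\le0.
\end{equation}

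Suppose $u$ has exactly one zero coordinate. If $u_Z=0$, then $u$ is isolated only in $Y$. If $u_X=0$ or $u_Y=0$, it is isolated only in $Z$. So $\varphi$ is charged exactly once, in a dimension where $u$ is non-zero, and Lemma~\ref{lem:leaf} gives \eqref{eq:inv}. If $u$ has two zero coordinates, then $\varphi=\psi$ in all three dimensions, and the same lemma applies.

A positive shape is never isolated. For a node $T'$ of positive shape, \eqref{eq:inv} therefore reads $S(T')+\sum_W\psi(\beta_{T',W})\le0$. We prove this by induction on the level. Level $2$ is covered by Lemma~\ref{lem:leaf}. At a higher level, Lemma~\ref{lem:split} and \eqref{eq:inv} for the children of $T'$ show that, in each region $r'$ of $T'$,
\[
\sum_W e_W+\sum_u w(u)S(T'[u,r'])+\sum_W\psi(\beta_W)\le0.
\]
Averaging over the regions and using the convexity of $\psi$ completes the induction.

At the root, Lemma~\ref{lem:split} and \eqref{eq:inv} give $\sum_We_W+\sum_uw(u)S(G[u,r])\le3\log\Lambda_{\ell^*}$ in each region. Averaging once more proves the theorem.\qed

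\section{Verification of the lower bound}\label{sec:verify}

In this section $\Omega=2.3703$, so $\eps=0.3703$ and $\kappa=1.3703$. By Theorem~\ref{thm:dual}, Theorem~\ref{thm:main} follows once we find, for each $q$, a certificate with
\begin{equation}\label{eq:goal}
\Lambda_\ell<(q+2)^{2^{\ell-1}}\qquad\text{for all }\ell\ge2.
\end{equation}
No solver or verification software is involved. Each decimal below is a direct evaluation of \eqref{eq:f}, \eqref{eq:K} or another displayed formula, and can be checked on a calculator. The two tightest comparisons both occur for $q=5$, and have relative margins above $4\times10^{-5}$.

\subsection{Dealing with the higher levels}

Call step $\ell$ \emph{simple with parameter $D\ge1$} if $c_\ell(0,0)=D$ and all other entries of $c_\ell$ equal $1$. A simple step satisfies (C2), and
\begin{equation}\label{eq:simple}
f_{\ell+1}(0)=Df_\ell(0)^2,\qquad\Lambda_{\ell+1}=\Lambda_\ell^2+(D-1)f_\ell(0)^2.
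\end{equation}

\begin{lemma}\label{lem:simple}
A simple step satisfies \textup{(C3)} in each of the following cases:
\begin{itemize}
\item[(a)] $D\ge(n+1)^\eps$;
\item[(b)] for some $0<\lambda\le1$, we have $f_\ell(a-1)f_\ell(a+1)\le e^{-\lambda}f_\ell(a)^2$ for $0<a<n$, and
$D\ge1.001\,\kappa^{\kappa/2}(\pi/\lambda)^{\eps/2}$.
\end{itemize}
In \textup{(b)} one may take $(\lambda,D)=(1,1.54)$ or $(0.6,1.69)$.
\end{lemma}

\begin{proof}
We have $K_\ell(0)=K_\ell(2n)=1/D$. For $0<k<2n$, let $\rho$ be the distribution on $k/2+\mathbb Z$ with $\rho(d)$ proportional to $f_\ell(k/2+d)f_\ell(k/2-d)$, where $f_\ell$ is extended by zero. With $p=1/\kappa$, we have $K_\ell(k)=(\sum_d\rho(d)^p)^\kappa$. The support of $\rho$ has at most $n+1$ points, so concavity of $x^p$ gives (a).

In case (b), the sequence $\log f_\ell(a)+\lambda a^2/2$ is concave. Hence $\rho(d)e^{\lambda d^2}$ is even and log-concave, and so non-increasing in $|d|$. Let $\sigma$ be the distribution on $k/2+\mathbb Z$ proportional to $e^{-\lambda d^2}$. The difference $\rho-\sigma$ sums to zero and changes sign once as $|d|$ grows, from non-negative to negative. Since $\sigma^{p-1}$ increases with $|d|$, concavity of $x^p$ gives
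\[
\sum_d\rho(d)^p-\sum_d\sigma(d)^p\le p\sum_d\sigma(d)^{p-1}\bigl(\rho(d)-\sigma(d)\bigr)\le0.
\]
For $0<\tau\le1$, Poisson summation shows that $\sum_de^{-\tau d^2}=\sqrt{\pi/\tau}\,(1+\delta)$, where $|\delta|\le2\sum_{m\ge1}e^{-\pi^2m^2}<2\times10^{-4}$. Taking $\tau=p\lambda$ and $\tau=\lambda$ yields
\[
\Bigl(\sum_d\sigma(d)^p\Bigr)^\kappa\le1.001\,\kappa^{\kappa/2}(\pi/\lambda)^{\eps/2}.
\]
The right-hand side is below $1.536$ for $\lambda=1$, and below $1.688$ for $\lambda=0.6$.
\end{proof}

Put $z_\ell=f_\ell(0)/\Lambda_\ell$. Once this ratio is small, all remaining levels together cost very little.

\begin{lemma}\label{lem:tail}
Let $\ell\in\{3,4\}$. Suppose $f_1,c_1,\dots,c_{\ell-1}$ satisfy \textup{(C1)--(C3)} and $z_\ell\le1/5$. Then they extend to a certificate such that $\Lambda_m^{2^{\ell-m}}\le\Lambda_\ell\exp(2z_\ell^2)$ for every $m\ge\ell$.
\end{lemma}

\begin{proof}
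For $m\ge\ell$, use the simple step with parameter $D_m=(2^m+1)^\eps$, and put $y_m=D_mz_m^2$. By \eqref{eq:simple},
\[
\Lambda_{m+1}\le\Lambda_m^2e^{y_m},\qquad z_{m+1}\le y_m,\qquad y_{m+1}\le D_{m+1}y_m^2.
\]
Since $D_\ell<3$ and $D_{\ell+1}<4$, we have $D_{\ell+1}y_\ell<1/2$. If $D_{m+1}y_m\le1/2$, then $y_{m+1}\le y_m/2$. As $D_{m+2}\le2D_{m+1}$, this in turn gives $D_{m+2}y_{m+1}\le1/2$. By induction $y_{\ell+i}\le2^{-i}y_\ell$, and therefore
\[
2^{\ell-m}\log\Lambda_m-\log\Lambda_\ell\le\sum_{i\ge0}2^{-i-1}y_{\ell+i}\le\tfrac23y_\ell\le2z_\ell^2.\qedhere
\]
\end{proof}

\subsection{The first step}

Let $t=q^\Omega$ and $R=(t^{1/\kappa}+2)^\kappa/(t+2)$. For a number $x>0$ to be chosen, take
\[
f_1=\bigl(x^2,\ \sqrt t/x,\ x^{-4}\bigr),\qquad
c_1(0,0)=R,\quad c_1(1,2)=c_1(2,1)=2^\eps/R,\quad c_1(2,2)=R^{-2},
\]
and let the other entries of $c_1$ be $1$. Then (C1) holds with equality, (C2) holds, and substitution in \eqref{eq:K} gives $K_1(k)=R$ for all five values of $k$. The resulting sequence is
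\begin{equation}\label{eq:f2}
f_2=\left(Rx^4,\ \ 2x\sqrt t,\ \ \frac{t+2}{x^2},\ \ \frac{2^\kappa\sqrt t}{Rx^5},\ \ \frac1{R^2x^8}\right).
\end{equation}
All entries of the later arrays will be at least $1$, so $\Lambda_\ell^2\le\Lambda_{\ell+1}$ for $\ell\ge2$. It thus suffices to prove \eqref{eq:goal} from some level onwards.

\subsection{The case $q=5$}

Here $t\approx45.369981$ and $R\approx1.1236008$. Choosing $x=1.552$ gives
\[
f_2\approx(6.518969,\ 20.907688,\ 19.666170,\ 1.721136,\ 0.0235311).
\]
Take
\[
c_2(0,0)=1.3376,\qquad c_2(1,4)=c_2(4,1)=1.88,\qquad c_2(2,4)=c_2(4,2)=1.17,
\]
and let the other entries be $1$. Condition (C2) is clear, and the third column of Table~\ref{tab:five} verifies (C3).

\begin{table}[ht]
\centering
\begin{tabular}{clll}
\toprule
$k$ & $f_3(k)\approx$ & $K_2(k)\le$ & $f_3(k-1)f_3(k+1)/f_3(k)^2\le$\\
\midrule
0 & 56.8439 & 0.748 & \\
1 & 272.5931 & 1.293 & 0.531\\
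2 & 693.5377 & 1.335 & 0.479\\
3 & 844.7883 & 1.33750 & 0.447\\
4 & 459.0350 & 1.285 & 0.279\\
5 & 69.5461 & 1.33753 & 0.384\\
6 & 4.04518 & 1.296 & 0.345\\
7 & 0.081000 & 1.293 & 0.342\\
8 & 0.0005537 & 0.748 & \\
\bottomrule
\end{tabular}
\caption{The second step of the certificate for $q=5$.}
\label{tab:five}
\end{table}

We obtain $\Lambda_3<2400.48$. The last column of the table stays below $e^{-0.6}>0.548$, so by Lemma~\ref{lem:simple}(b) the third step may be simple with parameter $1.69$. Then
\[
\Lambda_4<2400.48^2+0.69\cdot56.844^2<5\,764\,540,\qquad z_4<10^{-3}.
\]
Hence
\[
\Lambda_4\exp(2z_4^2)<5\,764\,560<5\,764\,801=7^8,
\]
and Lemma~\ref{lem:tail} gives \eqref{eq:goal}.

\subsection{The other values of $q$}

For $q\in\{1,2,3,4,6,7\}$, the second step is simple, with $x$ and $D$ as in Table~\ref{tab:other}. We check (C3) as follows.
\begin{itemize}
\item For $q=1,2,3,7$, use Lemma~\ref{lem:simple}(a) and $5^\eps<1.82$.
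\item For $q=4$, the three ratios $f_2(a-1)f_2(a+1)/f_2(a)^2$ are below $0.315$, $0.144$ and $0.161$. Use Lemma~\ref{lem:simple}(b) with $\lambda=1$.
\item For $q=6$, the values $K_2(1),\dots,K_2(7)$ are below $1.293$, $1.425$, $1.364$, $1.234$, $1.341$, $1.346$ and $1.293$. The two remaining values equal $1/D$.
\end{itemize}
The last two columns of the table and Lemma~\ref{lem:tail} then give \eqref{eq:goal}.

\begin{table}[ht]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{clllrrrr}
\toprule
$q$ & $x$ & $D$ & $f_2\approx$ & $\Lambda_3\le$ & $z_3\le$ & $\Lambda_3e^{2z_3^2}\le$ & $(q+2)^4$\\
\midrule
1 & 1 & 1.82 & $(1.502,\ 2,\ 3,\ 1.721,\ 0.443)$ & 77.0 & 0.054 & 78 & 81\\
2 & 1.2 & 1.82 & $(2.8545,\ 5.4573,\ 4.9795,\ 1.716,\ 0.123)$ & 235.7 & 0.063 & 238 & 256\\
3 & 1.32 & 1.82 & $(3.785,\ 9.7065,\ 8.906,\ 1.9025,\ 0.070)$ & 605.7 & 0.044 & 609 & 625\\
4 & 1.45 & 1.54 & $(5.1707,\ 14.9944,\ 13.6666,\ 1.783,\ 0.0374)$ & 1285.6 & 0.033 & 1289 & 1296\\
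6 & 1.65 & 1.43 & $(8.11065,\ 27.58925,\ 26.40806,\ 1.61506,\ 0.0152)$ & 4090.9 & 0.023 & 4095.3 & 4096\\
7 & 1.73 & 1.82 & $(9.625,\ 34.725,\ 34.323,\ 1.558,\ 0.011)$ & 6514.8 & 0.026 & 6524 & 6561\\
\bottomrule
\end{tabular}
\caption{Certificates for $q\le7$, $q\ne5$, computed from \eqref{eq:f2} and \eqref{eq:simple}.}
\label{tab:other}
\end{table}

For $q\ge8$, take the certificate for $q=7$ and multiply $f_1$ by $(q/7)^{\Omega/3}$. This ensures (C1) and leaves every $K_\ell(k)$ unchanged. Since $6524<8.99^4$, the new certificate satisfies
\[
\Lambda_\ell^{1/2^{\ell-1}}<8.99\,(q/7)^{\Omega/3}\qquad(\ell\ge2).
\]
At $q=8$ the right-hand side is below $9.991<10$. Moreover, $(q+2)/q^{\Omega/3}$ increases for $q\ge8$, because $q/(q+2)\ge0.8>\Omega/3$. So \eqref{eq:goal} holds for every $q$, and Theorem~\ref{thm:main} is proved.\qed

\section{Full recovery would pass the bound}\label{sec:full}

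Counting the variables available in dimension $W$ permits the retained exponent
\[
e_W^{\mathrm{full}}=H(\beta_W)-\sum_uw(u)H(\beta_{u,W}),
\]
which amounts to isolating every shape. Let $S^{\mathrm{full}}$ be the score \eqref{eq:score} with $e_W^{\mathrm{full}}$ in place of $e_W$ in all three dimensions. This is an idealization of the sharing of blocks in all three dimensions that \citet[Section~2.5]{advxxz} name as a goal. We do not claim that an extraction achieves it.

\begin{proposition}\label{prop:full}
For $q=5$, $\ell^*=3$ and $\Omega=2.3695$, some choice of parameters has $S^{\mathrm{full}}(G)/3>4\log7$.
\end{proposition}

\begin{proof}
Define a random level-$2$ shape by giving each permutation of $(0,1,3)$, $(0,2,2)$ and $(1,1,2)$ probability $1/60$, $1/10$ and $1/5$, respectively. For the first kind, use uniform complete split distributions. For the second, give $02,11,20$ probabilities $1/16,7/8,1/16$. For the third, set $\mu=0$. In each dimension, the resulting word has the distribution $\nu$ with
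\[
\nu(00)=\tfrac2{15},\quad\nu(01)=\nu(10)=\tfrac{13}{60},\quad\nu(11)=\tfrac38,\quad\nu(02)=\nu(20)=\tfrac1{80},\quad\nu(12)=\nu(21)=\tfrac1{60}.
\]

Take two independent copies $u,u'$, together with their words. In every region, let the root distribution be that of $s=u+u'$. For positive $s$, split according to the conditional distribution of $u$. For a zero shape $s$, use the conditional distributions of the concatenated words. The distribution $\beta_W$ at the root is then $\nu\times\nu$.

The entropies of the non-root splitting nodes cancel in $S^{\mathrm{full}}(G)$. What remains is $6H(\nu)$ plus the weighted sum of $S(T)-\sum_WH(\beta_{T,W})$ over the leaves. At a level-$3$ zero-shape leaf the word determines $u$, so the chain rule gives
\[
S^{\mathrm{full}}(G)=6H(\nu)+2\Omega\bigl(\tfrac1{10}+\tfrac3{10}\cdot\tfrac74+\tfrac35\cdot2\bigr)\log5+(\Omega-2)(2h_2+h_3),
\]
where
\begin{align*}
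h_2&=\tfrac1{10}\log2+\tfrac3{10}H\bigl(\tfrac1{16},\tfrac78,\tfrac1{16}\bigr)>0.20833,\\
h_3&=\sum_{\text{zero shapes }s}\Pr[s]\,H(u\mid s)=\frac{2\log38+36\log(19/18)+24\log2}{1200}>0.02154.
\end{align*}
Since $H(\nu)>1.54522$, we get $S^{\mathrm{full}}(G)>23.352>12\log7$.
\end{proof}

Thus no argument that uses only the inequalities $e_W\le e_W^{\mathrm{full}}$ can prove Theorem~\ref{thm:main}.

\section{Discussion}

Together with the solution of \citet{zadeh}, Theorem~\ref{thm:main} places the infimum of the combination loss program, over all $q$ and all recursion levels, between $2.3703$ and $2.37116$. \citet{dupont} expected that better optimization would bring only modest gains. This is now a theorem: all such gains together are smaller than six times the step from $2.371339$ to $2.371177$. The proof never uses that there are six regions, so it also covers any finite number of regions, each with its own order of the dimensions.

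We have not determined the optimum exactly. A sharper lower bound could use the penalties or the individual minima, both of which \eqref{eq:relax} discards. Our certificates are also specific to square matrices and to the balanced binary recursion. It would be interesting to find equally small certificates for rectangular exponents and for other recursion trees.

\begin{thebibliography}{99}\small

\bibitem[Alman(2021)]{alman}
J.~Alman. Limits on the universal method for matrix multiplication. \emph{Theory of Computing}, 17, 2021. arXiv:1812.08731.

\bibitem[Alman and Vassilevska Williams(2024)]{av}
J.~Alman and V.~Vassilevska Williams. A refined laser method and faster matrix multiplication. \emph{TheoretiCS}, 3, Article 21, 2024.

\bibitem[Alman et~al.(2025)]{advxxz}
J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. More asymmetry yields faster matrix multiplication. In \emph{SODA}, 2025. arXiv:2404.16349.

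\bibitem[Amanov et~al.(2026)]{abz}
A.~Amanov, M.~van den Berg, and J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem[Ambainis et~al.(2015)]{afl}
A.~Ambainis, Y.~Filmus, and F.~Le Gall. Fast matrix multiplication: limitations of the laser method. arXiv:1411.5414. Conference version in \emph{STOC}, 2015.

\bibitem[Christandl et~al.(2021)]{cvz}
M.~Christandl, P.~Vrana, and J.~Zuiddam. Barriers for fast matrix multiplication from irreversibility. \emph{Theory of Computing}, 17, 2021.

\bibitem[Coppersmith and Winograd(1990)]{cw}
D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic progressions. \emph{Journal of Symbolic Computation}, 9(3):251--280, 1990.

\bibitem[Duan et~al.(2023)]{dwz}
R.~Duan, H.~Wu, and R.~Zhou. Faster matrix multiplication via asymmetric hashing. In \emph{FOCS}, 2023. arXiv:2210.10173.

\bibitem[Dupont et~al.(2026)]{dupont}
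E.~Dupont, M.~Eisenberger, B.~Kozlovskii, A.~Mehrabian, F.~J.~R. Ruiz, A.~See, R.~Zhou, J.~Alman, V.~Vassilevska Williams, and M.~Balog. Improving the matrix multiplication exponent with modern optimization and AlphaEvolve. arXiv:2608.16884, 2026.

\bibitem[OpenAI(2026a)]{staggered}
OpenAI. Staggered extraction for exact matrix multiplication over every field. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem[OpenAI(2026b)]{ninefourths}
OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, \texttt{github.com/openai/math}, October 2026.

\bibitem[Strassen(1987)]{strassen}
V.~Strassen. Relative bilinear complexity and matrix multiplication. \emph{Journal f\"ur die reine und angewandte Mathematik}, 375/376:406--443, 1987.

\bibitem[Vassilevska Williams et~al.(2024)]{vxxz}
V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. New bounds for matrix multiplication: from alpha to omega. In \emph{SODA}, 2024. arXiv:2307.07970.

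\bibitem[Zadeh(2026)]{zadeh}
R.~Zadeh. A faster matrix multiplication algorithm through structured optimization. arXiv:2610.10593, 2026.

\end{thebibliography}

\end{document}
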